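# On-Path Verifiers Realize Every Feasible Local Budget in Speculative Sampling with Branching Drafts

Claude

*Autonomous unpublished manuscript*

## Abstract

A lossless verifier in speculative decoding sees target probabilities only on the drafted tree. Thomas, Hidary and Pal gave a linear program (LP) for what a verifier of $K$ i.i.d. paths could accept if it also knew the probabilities off the tree. For the on-path case they proposed a heuristic, greedy multi-path block verification (GBV). We show that their LP also governs on-path verification.

A *local budget* prescribes the acceptance probability of each prefix as a function of its tokens and the distributions that precede them. We prove that if a local budget satisfies the LP for every pair of models, then one on-path verifier attains it exactly. This existence theorem holds for all *branching* drafts, whose subtrees are drawn independently and without regard to sibling position. It can fail for other drafts. It also characterizes the guarantees on expected length that are possible at all block lengths, provided the sampler and the local benchmarks lose nothing on deterministic continuations.

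For $K\ge2$ i.i.d. paths we derive two trade-offs, both sharp for long blocks and large vocabularies. First, any verifier with a local budget, including GBV, can be made never worse than block verification while keeping a fraction $c_K$ of its own acceptance probabilities, where $c_2=0.9098\ldots$ and $c_K\ge1-1/(2K)$. Second, we find the exact consistency–robustness frontier for untrusted predictions of off-path probabilities. For GBV, an explicit algorithm keeps a fraction $(1-\epsilon)c_K$ in time nearly linear in the vocabulary size and polynomial in $K$, the block length and $1/\epsilon$.

## 1 Introduction

Autoregressive decoding spends one call to a large model on each token. Speculative sampling (Chen et al., 2023; Leviathan et al., 2023) reduces the number of calls. A cheap *draft model* proposes continuations, the *target model* scores them in one pass, and a *verifier* keeps a prefix and appends a correction token. The output has exactly the target distribution.

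For one draft path, **block verification (BV)** (Sun et al., 2024) maximizes the expected accepted length. Thomas et al. (2026a) showed that it remains optimal among verifiers that know both models everywhere. They also described such fully informed verifiers of $K$ i.i.d. paths by an LP.

That LP does not directly give an algorithm. Its solutions are implemented by selecting a path and running BV against the law of the selected path. In general, this law depends on target probabilities that the forward pass never computes. Their verifier, GBV, uses a special ranking that avoids the dependence. It improves on BV for some of their model pairs and is worse for others.

This leaves a basic question: which solutions of the LP can a real verifier attain? We answer it for local budgets, a class that includes the acceptance probabilities of BV, GBV and the token-by-token transport verifiers. We then use the answer to prove matching upper and lower bounds for arbitrary on-path verifiers.

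- **Realization of Local Budgets.** For a branching sampler, a local budget is attained by an on-path verifier if and only if it satisfies the LP on every instance (Theorem 3.2). The general construction need not be efficient, and the branching assumption cannot be dropped (Proposition 3.4).
- **Characterization of Length Guarantees.** Take a branching sampler and a family of local benchmarks, none of which loses mass on deterministic continuations. On-path verifiers can match every benchmark in expected length, at every block length, if and only if the pointwise supremum of the family satisfies the LP (Theorem 4.3).
- **Sharp Multi-Path Trade-offs.** For $K\ge2$ i.i.d. paths, we determine the cost of being never worse than BV, and the value of an untrusted prediction of the two models (Theorems 5.2 and 5.4). Both converses use long blocks, and the second uses a large vocabulary.
- **Safe GBV.** We give an explicit verifier for $K\ge2$ i.i.d. paths. It accepts every prefix at least as often as BV, and at least $(1-\epsilon)c_K$ times as often as GBV (Corollary 6.4). Over a generation of fixed length, its expected number of target calls is at most that of BV.

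## 2 Background

We first fix the model and then review related work.

### 2.1 Draft Trees and Verifiers

Let $\mathcal V$ be a finite vocabulary with at least two tokens, and let $L$ be the block length. A **node** is a finite token sequence. The root is $\emptyset$, and $u\preceq v$ means that $u$ is a prefix of $v$. An **antichain** is a set of nodes of depth at most $L$, none a prefix of another. For a function $f$ on nodes, write $f(T)=\sum_{v\in T}f(v)$.

A **row** $\theta=(p_\theta,q_\theta)$ is a pair of target and draft next-token distributions. An **instance** $I$ assigns a row $I(v)$ to every node. We write $p(v\mid u)$ for the product of the target probabilities from $u$ to $v$, and $p(v)=p(v\mid\emptyset)$. The same notation applies to $q$.

The **history** of $v=a_{1:i}$ is
$$h_I(v)=\big(I(\emptyset),\,a_1,\,I(a_1),\,a_2,\ \dots,\ I(a_{1:i-1}),\,a_i\big).$$
It omits the row at $v$ itself, and it determines $p(v)$ and $q(v)$. We write $h\theta y$ for the history $h$ extended by the row $\theta$ and the token $y$.

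**Definition 2.1 (Branching sampler).** A branching sampler assigns to each pair $(h,\theta)$ a finitely supported law for a vector $N=(N_y)_{y\in\mathcal V}$ of nonnegative integers. The draft tree starts with one copy of the root. Each copy of a node $v$ with $|v|<L$ independently draws $N$ from the law for $(h_I(v),I(v))$. It then receives $N_y$ children that are copies of $vy$.

A node is **drafted** if it has a copy. Let $H_I(T)$ be the probability that some node of $T$ is drafted.

For $K$ i.i.d. paths, the root draws $K$ tokens from $q$ and every other copy draws one. For an antichain $T$ this gives
$$H_I(T)=\psi(q(T)),\qquad \psi(x)=1-(1-x)^K.$$
The definition also covers the delayed trees of Thomas et al. (2026b). It covers balanced trees whose children are drawn with replacement, without replacement, or by the greedy scheme of Hu et al. (2025). It does not in general cover trees in which a subtree's shape depends on sibling order or on a global node limit.

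**Definition 2.2 (Verifier).** Given the instance and the draft tree, a verifier randomly outputs a drafted node $u$ followed by one token. It **accepts** the prefixes of $u$, and its accepted length is $\tau=|u|$.

- It is **valid** if, on every instance, extending the output to length $L+1$ by target sampling gives a sequence $Y$ with law $p$.
- It is **on-path**, or information-restricted, if it uses only the tree and the rows at drafted nodes.

Let $m^\Phi_I(v)$ be the probability that the verifier $\Phi$ accepts $v$. Then $\mathbb E_I[\tau]=\sum_{v\ne\emptyset}m_I^\Phi(v)$, and block efficiency is $\mathbb E_I[\tau]+1$. Let $\mathrm{OPT}(I)$ be the largest value of $\mathbb E_I[\tau]$ among all valid verifiers, on-path or not.

If $R$ is the law of the output, then $\mathbb P(v\preceq Y)=m^\Phi_I(v)+\sum_{w\preceq v}R(w)p(v\mid w)$. Comparing this identity at $v$ and at $vy$ shows that validity is equivalent to
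$$m^\Phi_I(v)\,p(y\mid v)=m^\Phi_I(vy)+R(vy)\qquad(|v|\le L,\ y\in\mathcal V).\tag{1}$$
Acceptance probabilities at depth $L+1$ are zero.

### 2.2 Related Work

**Block verification and GBV.** We use two formulas from Thomas et al. (2026a, Section 5 and Appendices C and F), the first of which rests on Sun et al. (2024). BV accepts $v$ with probability
$$b_1(v)=\min_{u\preceq v}q(u)\,p(v\mid u).$$
GBV assigns to each node an interval $\mathcal J_v\subseteq[0,1]$ of length $q(v)$. Children partition their parent's interval in increasing order of the next-token ratio $p/q$, with ties broken in a fixed order. GBV selects the highest of the $K$ paths and accepts $v$ with probability
$$m^{\mathrm{GBV}}(v)=\min_{u\preceq v}\ p(v\mid u)\int_{\mathcal J_u}Kx^{K-1}\,dx.$$

**Other multi-path verifiers.** SpecTr (Sun et al., 2023) and SpecInfer (Miao et al., 2024) verify one token at a time. Khisti et al. (2025) decompose one such step into selection and single-draft verification. Traversal verification (Weng et al., 2025) and UniVer (Weng et al., 2026) carry weights across depths. The UniVer paper leaves open how to construct a better verifier than its conditionally optimal one. SpecTr-GBV (Lin et al., 2026) modifies the target law in the following round, so it falls outside Definition 2.2. Hu et al. (2026) analyze fixed trees through the point where the target leaves the tree, a device we also use.

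**Allocation rules.** For a known distribution, the inequalities $m(T)\le\psi(q(T))$ are those of Border (1991). We draw on their majorization form (Kleiner et al., 2021), on submartingale couplings (Strassen, 1965), and on selection by independent random scores (Dughmi et al., 2018). In these results the allocation rule may depend on the whole distribution. We need one rule for all distributions, along with selection probabilities that can be computed from a single path.

Our converse rests on a property analogous to impartiality in peer selection (Holzman and Moulin, 2013). The consistency–robustness question follows Lykouris and Vassilvitskii (2018). Jin and Ma (2022) obtain a tight frontier of this kind for matching.

## 3 Realizing Local Budgets

We first define the acceptance rules that we want to implement.

**Definition 3.1 (Local budget).** A local budget is a function $m\ge0$ on histories of length at most $L$ such that
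$$m(\emptyset)\le1,\qquad m(h\theta y)\le m(h)\,p_\theta(y).\tag{2}$$
Write $m_I(v)=m(h_I(v))$. The budget is **feasible** if
$$m_I(T)\le H_I(T)\qquad\text{for every instance }I\text{ and antichain }T.\tag{3}$$

For $K$ paths, (2) and (3) are the two constraint families of the LP of Thomas et al. (2026a, Theorem 4.3), whose node budget is $D=m/p$. Raising $m(\emptyset)$ to one preserves both conditions. Local budgets satisfy $m\le p$. They are closed under pointwise suprema and under scaling by a factor in $[0,1]$.

**Theorem 3.2 (Realization).** *Fix a branching sampler, a block length and a local budget $m$. The following are equivalent.*

1. *Some valid verifier, possibly using off-path rows, has $m^\Phi_I\ge m_I$ on every instance.*
2. *The budget $m$ is feasible.*
3. *Some valid on-path verifier has $m^\Phi_I(v)=m_I(v)$ for every instance $I$ and every $v\ne\emptyset$.*

Feasibility is checked one instance at a time, and different instances may call for different selection rules. The theorem says that these rules can be chosen to agree whenever two instances look the same on the drafted tree. For one path, the pointwise largest LP solution is the local budget $b_1$, which explains why off-path information is useless there. Theorem 3.2 shows that locality suffices on any branching tree.

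The proof is in Appendix A. Each copy of a node sends its parent a random *bid*, which represents the probability with which it asks to be selected. The law of the bid is made large enough to cover every possible subtree, so it depends on the node's history alone. A parent therefore knows the laws of its children's bids without knowing their subtrees. We show that it can choose one child, honor all bids on average, and produce its own bid with the prescribed law. The law of the selected path is then known on-path, and a BV scan completes the verification.

Two consequences follow, both proved in Appendix B. Following Iyengar (2005), call a class of instances **rectangular** if it is defined by a nonempty set of allowed rows after each history. Bounds on per-token divergences are one example.

**Corollary 3.3.** *Fix a branching sampler and a block length.*

(a) *For every instance $\hat I$, some on-path verifier is valid on all instances and attains $\mathrm{OPT}(\hat I)$ on $\hat I$.*

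(b) *If $\mathrm{OPT}(I)=L$ throughout a rectangular class, then a single valid on-path verifier accepts $L$ tokens almost surely on every instance of the class.*

The theorem needs an assumption on the sampler, as the next result shows. Its proof is also in Appendix B.

**Proposition 3.4.** *There is a sampler of depth three in which a subtree's law depends on its position among its siblings, and for which some local budget satisfies conditions 1 and 2 of Theorem 3.2 but is dominated by no valid on-path verifier.*

## 4 Characterizing Expected-Length Guarantees

Theorem 3.2 concerns individual prefixes. A guarantee on expected length looks weaker, since a loss at one prefix can be offset at another. A general on-path verifier also need not have a local budget. We now show that neither freedom helps when the guarantee must hold at all block lengths.

Name two tokens $0$ and $1$. The **sure row** is $\theta^{\rm s}=(\delta_0,\delta_0)$, and the **dead row** is $(\delta_0,\delta_1)$.

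**Definition 4.1.** A branching sampler, defined at all depths, is **proper** if a draft row $\delta_y$ always produces at least one child, and only children with token $y$. A **benchmark** is a local budget $b$, defined at all depths, with $b(h\theta^{\rm s}0)=b(h)$ for every nonempty $h$. It need not be feasible.

The sampler of $K$ i.i.d. paths is proper. The budgets $b_1$ and $m^{\rm GBV}$ are benchmarks, and so are their scalings.

Let $I$ be an instance and $T$ an antichain of non-root nodes of depth at most $d$. Form $I_\circ$ by keeping the rows of $I$ at proper prefixes of nodes in $T$ and putting the dead row everywhere else. For $v\in T$, form the **test instance** $I_v$ from $I_\circ$ by putting the sure row at $v$ and at all its extensions.

**Lemma 4.2.** *For a proper branching sampler and $L>d$, every valid on-path verifier satisfies*
$$\sum_{v\in T}\mathbb E_{I_v}[\tau]\le d\,|T|+L\,H_I(T).$$

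The reason is that an undrafted node can be reached through a correction token. The verifier must choose that token without seeing the node's subtree. Validity then prevents it from favoring a drafted node on account of its subtree.

**Theorem 4.3 (Guarantees).** *Fix a proper branching sampler and a nonempty family $\mathcal B$ of benchmarks, and let $b^*=\sup_{b\in\mathcal B}b$. The following are equivalent.*

1. *For every $L$, some valid on-path verifier has $\mathbb E_I[\tau]\ge\sum_{1\le|v|\le L}b_I(v)$ for all instances $I$ and all $b\in\mathcal B$.*
2. *For every $L$, the budget $b^*$ is feasible.*

*When these hold, a valid on-path verifier accepts each non-root node with probability exactly $b^*$.*

The same argument gives a formula for the price of on-path information under any proper branching sampler. Define
$$m_I^{\max}(v)=\min_{u\preceq v}H_I(\{u\})\,p(v\mid u).$$
By (1), no valid verifier accepts $v$ with larger probability.

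**Corollary 4.4.** *Fix a proper branching sampler. The largest $\rho$ such that, for every $L$, some valid on-path verifier has $\mathbb E_I[\tau]\ge\rho\,\mathrm{OPT}(I)$ on all instances is*
$$\rho^*=\inf_{I,T}\ \frac{H_I(T)}{m_I^{\max}(T)}.$$
*The infimum is over all instances and all finite antichains with positive denominator.*

Appendix C proves these three results.

## 5 Sharp Multi-Path Trade-offs

From here on, the draft consists of $K\ge2$ i.i.d. paths. For $1\le t\le K$, define the local budget $b_t=\min\{p,\ t\,b_1\}$. At $t=1$ this is BV. At $t=K$ it dominates every valid verifier, because $\psi(x)\le Kx$.

Let $\mathcal R_t$ be the set of $(c,\rho)\in[0,1]^2$ such that
$$c(1-z)+\rho z\le1-\Big(z^{1/K}-\frac zt\Big)^K\qquad\text{for all }z\in[0,1].\tag{4}$$

**Lemma 5.1.** *If $m$ is a feasible local budget and $(c,\rho)\in\mathcal R_t$, then $\max\{cm,\rho b_t\}$ is feasible.*

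This lemma is a short calculation, and Theorem 3.2 turns it into a verifier. The trade-offs in this section are proved in Appendix D.

### 5.1 Never Losing to Block Verification

**Theorem 5.2.** *Let $(c,\rho)\in[0,1]^2$.*

(a) *If $(c,\rho)\in\mathcal R_1$, then for every $L$ and every feasible local budget $m$, some valid on-path verifier accepts each non-root node with probability $\max\{cm,\rho b_1\}$.*

(b) *If $(c,\rho)\notin\mathcal R_1$, $|\mathcal V|\ge3$ and $L$ is large enough, then no valid on-path verifier has $\mathbb E_I[\tau]\ge\max\{c\,\mathbb E_I[\tau_{\rm GBV}],\ \rho\,\mathbb E_I[\tau_{\rm BV}]\}$ on all instances.*

*For $\rho=1$, the largest admissible $c$ is*
$$c_K=1-\sup_{0\le z<1}\frac{(z^{1/K}-z)^K}{1-z}.$$
*It satisfies $c_2=(13-5\sqrt5)/2=0.9098\ldots$ and $c_K\ge1-1/(2K)$.*

Numerically, $c_3\approx0.927$ and $c_4\approx0.940$. A fixed random mixture of GBV and BV cannot give this guarantee. If it puts positive weight on GBV, it loses to BV wherever GBV does.

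Dominating BV at every prefix also controls the cost of a whole generation, as we prove in Appendix E.

**Lemma 5.3.** *Suppose each round uses a valid verifier that accepts every node with probability at least $b_1$. For every $\ell$, the expected number of target calls needed to generate at least $\ell$ tokens is at most that of BV with the same block length.*

### 5.2 Untrusted Off-Path Predictions

Now suppose the verifier is given a predicted instance $\hat I$, which may be arbitrarily wrong. Call $I$ **$\delta$-close** to $\hat I$ if each of its target and draft next-token probabilities is within a factor $e^{\pm\delta}$ of the predicted one.

**Theorem 5.4.** *If $(c,\rho)\in\mathcal R_K$, then for every $L$ and $\hat I$ there is an on-path verifier, valid on all instances, with*
$$\mathbb E_I[\tau]\ge\rho\,\mathrm{OPT}(I)\quad\text{for every }I,$$
$$\mathbb E_I[\tau]\ge c\,e^{-2L\delta}\,\mathrm{OPT}(I)\quad\text{whenever }I\text{ is }\delta\text{-close to }\hat I.$$
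*If $(c,\rho)\in[0,1]^2\setminus\mathcal R_K$, then for some vocabulary, block length and prediction, no valid on-path verifier has both properties, even with the second required only at $\delta=0$.*

Since $(z^{1/K}-z/K)^K\le ze^{-z}$, the condition $c(1-z)+\rho z\le1-ze^{-z}$ suffices for every $K$. Numerically, $(c,\rho)=(0.88,\,0.5)$ satisfies it. The largest $\rho$ in $\mathcal R_K$ is $1-(1-1/K)^K$, the constant known from single-step verification (Sun et al., 2023).

The verifier of Theorem 5.4 uses an optimal LP solution for $\hat I$. We make no claim about the cost of finding one.

## 6 Safe Greedy Block Verification

The general construction takes a supremum over all possible subtrees. For i.i.d. paths, any bound that satisfies a one-step inequality can replace this supremum. Put $\psi^*(\lambda)=\max_{0\le x\le1}(\psi(x)-\lambda x)$.

**Definition 6.1 (Certificate).** Let $m$ be a local budget that vanishes wherever $q$ does. A certificate for $m$ is a family $F_h(\lambda)\ge0$, indexed by $\lambda\ge0$ and by histories with $q(h)>0$, such that
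$$F_h(\lambda)\ge\frac{m(h)}{q(h)}-\lambda,\qquad\sum_{y}q_\theta(y)F_{h\theta y}(\lambda)\le F_h(\lambda),\qquad F_\emptyset(\lambda)\le\psi^*(\lambda).\tag{5}$$

These conditions are linear in $(m,F)$, and each involves a single history and its one-step extensions.

**Lemma 6.2.**

(a) *A local budget that vanishes wherever $q$ does is feasible if and only if it has a certificate.*

(b) *A certificate for GBV is $F_{h}(\lambda)=q(v)^{-1}\int_{\mathcal J_v}(Kx^{K-1}-\lambda)_+\,dx$, where $h$ ends at $v$.*

(c) *If $F$ certifies $m$ and $(c,\rho)\in\mathcal R_t$, then a certificate for $\max\{cm,\rho b_t\}$ is*
$$\eta\,\frac{p(h)}{q(h)}+\gamma F_h(\lambda/\gamma),\qquad\eta=(\rho-\lambda/t)_+,\quad\gamma=(c-\eta)_+,$$
*where the second term is zero if $\gamma=0$.*

To obtain a finite algorithm, fix $\epsilon\in(0,1)$ and $n=\lceil K^2/\epsilon\rceil$. Let $\psi_n$ be the linear interpolation of $\psi$ at the multiples of $1/n$. Let $\lambda_1>\dots>\lambda_n$ be its slopes, and put $G=\{\lambda_1,\dots,\lambda_n,0\}$. Given a certificate $F$ for $m$, define
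$$\tilde F_h(\lambda)=(1-\epsilon)\,F_h\Big(\frac{(\lambda-\epsilon)_+}{1-\epsilon}\Big)+(\epsilon-\lambda)_+,$$
$$\Lambda_\emptyset=\psi_n,\qquad\Lambda_h(x)=\min_{\lambda\in G}\big(\tilde F_h(\lambda)+\lambda x\big)\quad(h\neq\emptyset).$$
Let $\mu_h$ be the law of the slope of $\Lambda_h$ at a uniform point of $[0,1]$. It is a distribution on $G$. Finally, put $\tilde m=(1-\epsilon)m+\epsilon b_1$, with value one at the root and zero at depth $L+1$.

> **Algorithm 1: Certified Multi-Path Block Verification**
>
> **Input:** $K$ draft paths, their rows, and a certificate $F$ for $m$.
>
> 1. At each drafted node of depth below $L$, with history $h$ and row $\theta$, deterministically solve for a Markov kernel $\kappa_{h,\theta}$ on $G$. It must carry $\sum_yq_\theta(y)\mu_{h\theta y}$ to $\mu_h$ and have mean at least $z$ from each input $z$.
> 2. Independently for each path, draw $Z_L$ from the law $\mu_h$ of its last node. Pass it back through the kernels to get $Z_{L-1},\dots,Z_0$.
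> 3. Select a path with the largest $Z_0$, breaking ties uniformly.
> 4. For each prefix $v$ of this path, pass the law $\mu_{h_I(v)}$ back through the kernels above $v$. Let $s(v)$ be $q(v)$ times the mean of the resulting law.
> 5. Visit the prefixes from longest to shortest. Stop at $v$ with probability $\big(\tilde m(v)-\sum_y\tilde m(vy)\big)\big/\big(s(v)-\sum_y\tilde m(vy)\big)$.
> 6. Output $vy$, with $y$ drawn proportionally to $\tilde m(v)p(y\mid v)-\tilde m(vy)$.

**Theorem 6.3.** *Algorithm 1 is a valid on-path verifier that accepts each node with probability exactly $\tilde m$. It uses $O(KL|\mathcal V|n)$ arithmetic operations and evaluations of $F$ and $m$. It also solves at most $KL$ linear programs with $(n+1)^2$ variables each.*

Applying this to $m=\max\{c_Km^{\rm GBV},b_1\}$, with the certificate from Lemma 6.2, gives **safe GBV**.

**Corollary 6.4.** *Safe GBV is valid and on-path. On every instance, it accepts every node with probability at least $\max\{b_1,\ (1-\epsilon)c_K\,m^{\rm GBV}\}$. Besides the linear programs, it uses $O\big(KL|\mathcal V|(K^2/\epsilon+\log|\mathcal V|)\big)$ real operations, counting a power as one operation.*

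The proofs are in Appendix F. Discretization affects neither validity nor the comparison with BV, and its loss does not grow with $L$.

## 7 Conclusion

For branching drafts, the information-agnostic LP is the only obstruction to implementing a local budget on-path. For proper samplers, it also decides which benchmarks can be matched at all block lengths. One can therefore design a verifier by writing down acceptance probabilities and checking linear inequalities. We used this method to obtain two sharp trade-offs and a version of GBV that never loses to BV.

We have not characterized on-path verification for position-dependent trees. We have also not found the best on-path verifier for a given distribution of instances at a fixed block length. Our guarantees concern accepted tokens and target calls, and we have not measured wall-clock time.

## Impact Statement

This work is theoretical. Its verifiers preserve the target distribution, so they affect the cost of generation and leave the distribution of outputs unchanged.

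## A Proof of the Realization Theorem

We begin with two lemmas. The first merges the bids of siblings. The second is the BV scan, adapted to prescribed acceptance probabilities.

A **curve** is a concave, nondecreasing, piecewise linear function $\Lambda$ on $[0,1]$ with $\Lambda(0)=0$. Its **bid law** $\mu$ is the law of $\Lambda'(U)$ for uniform $U$. This law has finite support and mean $\Lambda(1)$. Since $\Lambda'$ is nonincreasing, every set $A$ of bids satisfies
$$\sum_{z\in A}z\,\mu(z)\le\Lambda(\mu(A)).\tag{6}$$

**Lemma A.1 (Merging).** *Let $N$ be a finitely supported random vector of nonnegative integers. Let $\Lambda$ and $\Lambda_y$ be curves with bid laws $\mu$ and $\mu_y$. Suppose that for all $x_y\in[0,1]$,*
$$\sum_y\mathbb E[N_y]\,\Lambda_y(x_y)\le\Lambda\Big(1-\mathbb E\prod_y(1-x_y)^{N_y}\Big).\tag{7}$$
*Create $N_y$ children with token $y$, each with an independent bid from $\mu_y$. Then some randomized rule maps the children to a pair $(Z,J)$, where $Z\sim\mu$ and $J$ is a child or "none", such that for all $y,z$,*
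$$g_{y,z}:=\mathbb E\big[Z\,\mathbf 1\{J\text{ has token }y\text{ and bid }z\}\big]\ \ge\ \mathbb E[N_y]\,z\,\mu_y(z)=:r_{y,z}.\tag{8}$$

*Proof.* The vectors $g$ given by rules with $Z\sim\mu$ form a compact convex set. Suppose none of them dominates $r$. Separating this set from $\{g:g\ge r\}$ gives weights $w_{y,z}\ge0$ with $\langle w,g\rangle<\langle w,r\rangle$ for every rule.

We construct a rule that violates this inequality. Let $J$ be a child of largest weight, and let $W$ be its weight, with $W=0$ if there is no child. By ranking $W$ with random tie-breaking, construct a uniform $U$ such that $\{W>a\}=\{U<\mathbb P(W>a)\}$ almost surely for each $a\ge0$. Put $Z=\Lambda'(U)$. Then
$$\langle w,g\rangle=\mathbb E[ZW]=\int_0^\infty\Lambda\big(\mathbb P(W>a)\big)\,da.$$

Fix $a$ and let $x_y=\mu_y\{z:w_{y,z}>a\}$. Then $\mathbb P(W>a)=1-\mathbb E\prod_y(1-x_y)^{N_y}$. By (7) and (6),
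$$\Lambda\big(\mathbb P(W>a)\big)\ge\sum_y\mathbb E[N_y]\Lambda_y(x_y)\ge\sum_{(y,z):\,w_{y,z}>a}r_{y,z}.$$
Integrating over $a$ gives $\langle w,g\rangle\ge\langle w,r\rangle$, a contradiction. ∎

**Lemma A.2 (Scan).** *Fix an instance and a local budget $m$ with $m(\emptyset)=1$, set to zero at depth $L+1$. Let $X$ be a random drafted node with $s(v):=\mathbb P(v\preceq X)\ge m(v)$ for all $v$, and put $m^+(v)=\sum_ym(vy)$. Visit the prefixes of $X$ from longest to shortest, stopping at $v$ with probability*
$$\frac{m(v)-m^+(v)}{s(v)-m^+(v)}.$$
*On stopping, output $vy$ with $y$ drawn proportionally to $m(v)p(y\mid v)-m(vy)$. Then each $v$ is accepted with probability $m(v)$, and (1) holds.*

*Proof.* By (2), $m^+(v)\le m(v)\le s(v)$, so the ratio is a probability whenever it is defined.

We use backward induction on depth. Suppose each child $vy$ is accepted with probability $m(vy)$. The scan visits $v$ exactly when $v\preceq X$ and no child of $v$ is accepted. This has probability $s(v)-m^+(v)$. In particular, an undefined ratio occurs only on a null event, where we may act arbitrarily. The scan therefore stops at $v$ with probability $m(v)-m^+(v)$ and accepts $v$ with probability $m(v)$.

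At the root this probability is one, so the scan stops almost surely. The weights of the correction token sum to $m(v)-m^+(v)$. Hence the output is $vy$ with probability $m(v)p(y\mid v)-m(vy)$, which is (1). ∎

*Proof of Theorem 3.2.* Clearly condition 3 implies condition 1. The acceptance events of the nodes of an antichain are disjoint, and each requires its node to be drafted. So condition 1 implies condition 2. Now assume condition 2 and set $m(\emptyset)=1$.

**Step 1: Reduction to finitely many rows.** A *view* is a draft tree together with the rows at its nodes. An on-path verifier assigns to each view a distribution on a finite set of outputs. The on-path verifiers thus form a product of simplices, which is compact by Tychonoff's theorem.

A fixed instance produces finitely many views. Validity on that instance and the equations $m^\Phi_I=m_I$ are therefore closed conditions. By the finite intersection property, it suffices to satisfy them on any finite set of instances. Such a set uses finitely many rows at depths up to $L$. So we fix a finite set $\Theta$ of rows and treat all instances with rows in $\Theta$.

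**Step 2: The curves.** Let $\nu(h)$ be the expected number of copies of a node with history $h$. Thus $\nu(\emptyset)=1$ and $\nu(h\theta y)=\nu(h)\mathbb E[N_y]$. If $\nu(h)=0$, feasibility forces $m(h)=0$, and we ignore $h$.

Let $h$ end at $v$. Consider an instance $I$ with $h_I(v)=h$, and an antichain $T$ of extensions of $v$. We allow the empty antichain and $T=\{v\}$. Let $x(I,T)$ be the probability that the subtree of one copy of $v$ contains a copy of a node in $T$. Put $f(I,T)=m_I(T)/\nu(h)$. Feasibility and a union bound give $m_I(T)\le H_I(T)\le\nu(h)x(I,T)$, so $f\le x$.

Define
$$\Lambda_h(a)=\max\big\{\mathbb E f(I,T):\ (I,T)\text{ is random and }\mathbb E\,x(I,T)\le a\big\}.$$
There are finitely many points $(x,f)$, and one of them is $(0,0)$. Together with $f\le x$, this shows that $\Lambda_h$ is a curve. Let $\mu_h$ be its bid law. Taking $T=\{v\}$ gives
$$\nu(h)\Lambda_h(1)\ge m(h).\tag{9}$$

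**Step 3: The curves satisfy (7).** Fix $h$ of length below $L$, a row $\theta\in\Theta$, and numbers $x_y\in[0,1]$. Independently for each $y$ with $\mathbb E[N_y]>0$, draw a pair $(I_y,T_y)$ from a distribution that attains $\Lambda_{h\theta y}(x_y)$. Denote its point by $(\hat x_y,\hat f_y)$.

Build one instance that follows $h$, has row $\theta$ at $v$, and agrees with $I_y$ at and below each $vy$. Let $T=\bigcup_yT_y$. The budget and the sampler depend only on histories and current rows. So the point of this pair, taken relative to $h$, is
$$\hat x=1-\mathbb E_N\prod_y(1-\hat x_y)^{N_y},\qquad\hat f=\sum_y\mathbb E[N_y]\hat f_y.$$

For each integer $k\ge0$, the function $(1-x)^k$ is convex and nonincreasing on $[0,1]$. Independence over $y$ and Jensen's inequality give
$$\mathbb E\hat x\le1-\mathbb E_N\prod_y(1-x_y)^{N_y}.$$
Also $\mathbb E\hat f=\sum_y\mathbb E[N_y]\Lambda_{h\theta y}(x_y)$. The definition of $\Lambda_h$ now yields (7), with $\Lambda=\Lambda_h$ and $\Lambda_y=\Lambda_{h\theta y}$. For each $(h,\theta)$, fix a rule from Lemma A.1.

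**Step 4: Selecting a path.** Each copy at depth $L$ draws a bid from its law $\mu_h$. Moving upward, each other copy applies its rule to its children with fresh randomness. This gives it a bid $Z$ and a pointer $J$. By induction, a copy with history $h$ has bid law $\mu_h$ on every instance, and the bids of siblings are independent given their tokens. Follow the pointers from the root, and let $X$ be the last node reached.

Let $S_v(z)$ be the probability that this path passes through a copy of $v$ with bid $z$. Condition on the tree down to depth $|v|$. The subtrees of the copies at that depth are then independent, and the pointers above them depend on them only through their bids. So, given its bid, a copy's pointer is independent of whether that copy is on the path. Hence
$$S_{vy}(z)=\sum_{z'}S_v(z')\,\mathbb P(J\text{ has token }y\text{ and bid }z\mid Z=z'),\tag{10}$$
where the conditional probability is that of the rule for $(h_I(v),I(v))$. Since $S_\emptyset=\mu_\emptyset$, each $S_v$ is a function of $h_I(v)$ alone.

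We claim that $S_v(z)\ge\nu(h)\,z\,\mu_h(z)$, where $h=h_I(v)$. This holds at the root, because $\Lambda_\emptyset(a)\le a$ makes every bid at most one. If it holds at $v$, then (10) and (8) give
$$S_{vy}(z)\ge\nu(h)\,g_{y,z}\ge\nu(h\theta y)\,z\,\mu_{h\theta y}(z).$$
This proves the claim. Summing over $z$ and using (9),
$$s(v)=\mathbb P(v\preceq X)\ge\nu(h)\Lambda_h(1)\ge m_I(v).$$

**Step 5: Verification.** Apply Lemma A.2 to $X$. At a node $v$, the scan needs $s(v)$, $m(v)$, the target row and the values $m(vy)$. All of these are determined by $h_I(v)$ and $I(v)$. The resulting verifier is on-path and valid, and its acceptance probabilities are $m$. ∎

## B Proof of the Corollary and the Counterexample

*Proof of Corollary 3.3.* Note that $H_I(T)$ depends only on the histories of the nodes of $T$.

(a) Let $\hat m$ be the acceptance probabilities of an optimal verifier on $\hat I$. Put $m(h_{\hat I}(v))=\hat m(v)$, and $m=0$ on all other histories. By (1), this is a local budget. In any instance, the nodes with positive budget have the same histories as in $\hat I$. So (3) follows from its validity on $\hat I$. Apply Theorem 3.2.

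(b) Put $m(h)=p(h)$ if every row in $h$ is allowed, and $m(h)=0$ otherwise. A valid verifier with $\tau=L$ accepts each node with probability $p(v)$, because $m^\Phi\le p$ and both sum to one at each depth. So (3) holds on the class.

Given any other instance, replace its disallowed rows from the root downward to obtain a member of the class. This does not change the histories of nodes with positive budget. So (3) holds on every instance, and Theorem 3.2 applies. ∎

*Proof of Proposition 3.4.* The root has children $\mathsf a$ and $\mathsf b$ in uniformly random order. Let $\sigma\in\{1,2\}$ be the position of $\mathsf a$, which each child can infer from its own position. The child $\mathsf b$ is extended to $\mathsf b\sigma$. By an independent fair choice, $\mathsf a$ is extended to $\mathsf{ac}$ or to $\mathsf{ad}\sigma$. Call the four equally likely trees $(\sigma,\mathsf c)$ and $(\sigma,\mathsf d)$.

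For $j\in\{1,2\}$, let $I_j$ give target probability $1/4$ to each of $\mathsf b1$, $\mathsf b2$, $\mathsf{ac}$ and $\mathsf{ad}j$. Choose $I_1$ and $I_2$ to differ only in the target row at $\mathsf{ad}$. Put $m=p$ on the histories in $I_j$ of these four nodes and their prefixes, and $m=0$ elsewhere.

Write $j'=3-j$. On $I_j$, the budget is attained by the matching
$$(j,\mathsf d)\mapsto\mathsf{ad}j,\qquad(j,\mathsf c)\mapsto\mathsf bj,\qquad(j',\mathsf c)\mapsto\mathsf{ac},\qquad(j',\mathsf d)\mapsto\mathsf bj'.$$
Every instance $I$ has $m_I\le m_{I_j}$ for some $j$. This matching followed by Lemma A.2 therefore gives condition 1, and condition 2 follows by disjointness.

On $I_j$ the matching is forced. The node $\mathsf{ad}j$ occurs only in $(j,\mathsf d)$ and uses all of that tree's probability. Then $\mathsf bj$ must use $(j,\mathsf c)$, and $\mathsf{ac}$ must use $(j',\mathsf c)$. So on the tree $(1,\mathsf c)$, a verifier that dominates $m$ accepts $\mathsf b1$ under $I_1$ and $\mathsf{ac}$ under $I_2$. This tree does not contain $\mathsf{ad}$, so an on-path verifier cannot distinguish the two instances. ∎

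## C Proof of the Expected-Length Characterization

For a valid verifier with extended output $Y$, let $\bar m_I(v)=\mathbb P(v\preceq Y\text{ and }v\text{ is drafted})$. Then $m^\Phi_I\le\bar m_I$. By disjointness, $\bar m_I(T)\le H_I(T)$ for every antichain $T$.

**Lemma C.1.** *For a valid on-path verifier, $\bar m_I(v)$ does not depend on the rows at $v$ or at its extensions.*

*Proof.* Let $\xi$ be the shortest undrafted prefix of $Y$. The verifier's output is a prefix of $\xi$. Target sampling from the output to $\xi$ uses only rows at drafted nodes. So, given the tree, the law of $\xi$ depends only on those rows, and after $\xi$ the sequence $Y$ continues according to $p$. Validity gives
$$p(v)=\bar m_I(v)+\sum_{u\preceq v}\mathbb P(\xi=u)\,p(v\mid u).$$

For $u\preceq v$, the probability $\mathbb P(\xi=u)$ is a sum over trees that contain neither $v$ nor its extensions. The probability of such a tree and the conditional law of $\xi$ do not involve the rows in question. Neither do $p(v)$ and $p(v\mid u)$. ∎

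*Proof of Lemma 4.2.* An accepted node is drafted and has positive target probability. Under a proper sampler, no child of a node with the dead row has both properties. So on $I_v$, the event $\tau>d$ implies that $v$ is accepted. By Lemma C.1,
$$\mathbb E_{I_v}[\tau]\le d+L\,\bar m_{I_v}(v)=d+L\,\bar m_{I_\circ}(v).$$
Sum over $v\in T$ and use $\bar m_{I_\circ}(T)\le H_{I_\circ}(T)=H_I(T)$. ∎

*Proof of Theorem 4.3.* If condition 2 holds, Theorem 3.2 realizes $b^*$. This gives condition 1 and the final claim.

Assume condition 1. The antichain $\{\emptyset\}$ always satisfies (3), so fix $I$ and an antichain $T$ of non-root nodes of depth at most $d$. Each $v\in T$ has the same history in $I_v$ as in $I$. On $I_v$, every benchmark is constant along $v,v0,v00,\dots$. Hence $\mathbb E_{I_v}[\tau]\ge(L-d)\,b^*_I(v)$, and Lemma 4.2 gives
$$(L-d)\,b_I^*(T)\le d|T|+L\,H_I(T).$$
Divide by $L$ and let $L\to\infty$. ∎

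*Proof of Corollary 4.4.* The antichain $\{\emptyset\}$ shows that $\rho^*\le1$. By definition, $\rho^*m^{\max}$ is a feasible local budget. Its realization has ratio at least $\rho^*$, since $m^{\max}$ dominates every valid verifier.

For the converse, fix $I$ and $T$ as in Lemma 4.2, and take $v\in T$. Keep $m^{\max}$ on the ray from the root through $v,v0,v00,\dots$, and set it to zero elsewhere. This budget is feasible, because an antichain meets a ray at most once. Since the sampler is proper, on $I_v$ the budget is constant along the ray from $v$ onward. Theorem 3.2 gives
$$\mathrm{OPT}(I_v)\ge(L-|v|+1)\,m_I^{\max}(v).\tag{11}$$
If the ratio $\rho$ is attainable for every $L$, then Lemma 4.2 and $L\to\infty$ give $\rho\,m_I^{\max}(T)\le H_I(T)$. ∎

## D Proof of the Multi-Path Trade-offs

Under the substitution $z=1-\psi(x)=(1-x)^K$, condition (4) becomes
$$c\,\psi(x)+\rho z\le\psi(x+z/t)\qquad\text{for all }x\in[0,1].\tag{12}$$
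Here $x+z/t\le1$, because $z\le1-x$.

*Proof of Lemma 5.1.* Split an antichain $T$ into the part $T_1$ where $cm\ge\rho b_t$ and the rest $T_2$. Define $x$ by $\psi(x)=m(T_1)$. Put $z=1-\psi(x)$ and $\beta=b_t(T_2)$.

Feasibility of $m$ gives $x\le q(T_1)$. The bound $b_t\le tq$ gives $\beta/t\le q(T_2)$. Both budgets are at most $p$, and $p(T)\le1$, so $\beta\le z$.

The function $\beta'\mapsto\psi(x+\beta'/t)-c\psi(x)-\rho\beta'$ is concave on $[0,z]$. It is nonnegative at $0$ because $c\le1$, and at $z$ by (12). It is therefore nonnegative at $\beta$, and
$$c\,m(T_1)+\rho\,b_t(T_2)\le\psi(x+\beta/t)\le\psi(q(T)).\qquad∎$$

*Proof of Theorem 5.2.* Part (a) follows from Lemma 5.1 and Theorem 3.2.

For (b), continuity lets us choose $x\in(0,1)$ violating (12) with $t=1$. Let the root row give the probabilities $(p,q)=(\psi(x),x)$ to a token $\mathsf a$, $(z,z)$ to a token $\mathsf b$, and $(0,1-x-z)$ to a third token. Take $T=\{\mathsf a,\mathsf b\}$.

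Since $\psi(x)>x$, GBV ranks $\mathsf a$ highest and selects it with probability $\psi(x)$. Its expected length on $I_{\mathsf a}$ is thus at least $L\psi(x)$. The expected length of BV on $I_{\mathsf b}$ is at least $Lz$. By Lemma 4.2, the proposed guarantee would imply
$$L\big(c\psi(x)+\rho z\big)\le2+L\psi(x+z),$$
which is false for large $L$.

Setting $\rho=t=1$ in (4) gives the formula for $c_K$. For $K=2$ and $w=\sqrt z$, the ratio in that formula is $w^2(1-w)/(1+w)$. Its only critical point in $(0,1)$ satisfies $w^2+w=1$. Its value there is $w^5=(5\sqrt5-11)/2$.

For general $K$, we have $(z^{1/K}-z)^K=z(1-z^{1-1/K})^K\le z(1-z)^K$. Hence
$$1-c_K\le\max_z\,z(1-z)^{K-1}=\frac1K\Big(1-\frac1K\Big)^{K-1}\le\frac1{2K}.\qquad∎$$

*Proof of Theorem 5.4.* Let $\hat p,\hat q$ be the probabilities of $\hat I$. Let $\hat m$ be the acceptance probabilities of an optimal verifier on $\hat I$. For any instance $I$, define $\omega(\emptyset)=1$ and
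$$\omega(vy)=\omega(v)\min\Big\{1,\ \frac{p(y\mid v)}{\hat p(y\mid v)},\ \frac{q(y\mid v)}{\hat q(y\mid v)}\Big\},$$
omitting ratios with zero denominator. Put $m_I(v)=\hat m(v)\omega(v)$. This depends only on the history of $v$. It satisfies (2), because $\hat m(vy)\le\hat m(v)\hat p(y\mid v)$.

For an antichain $T$, let $T_a=\{v\in T:\omega(v)>a\}$. Concavity of $\psi$ and the bound $\omega\hat q\le q$ give
$$m_I(T)=\int_0^1\hat m(T_a)\,da\le\int_0^1\psi(\hat q(T_a))\,da\le\psi\Big(\sum_{v\in T}\omega(v)\hat q(v)\Big)\le\psi(q(T)).$$
So $m$ is feasible. By Lemma 5.1 and Theorem 3.2, an on-path verifier realizes $\max\{cm,\rho b_K\}$. The first guarantee holds because $b_K\ge m^{\max}$.

If $I$ is $\delta$-close to $\hat I$, then $\omega\ge e^{-L\delta}$. Therefore
$$\mathrm{OPT}(I)\ge\sum_{v\ne\emptyset}m_I(v)\ge e^{-L\delta}\,\mathrm{OPT}(\hat I).$$
Exchanging the two instances gives $\mathrm{OPT}(\hat I)\ge e^{-L\delta}\mathrm{OPT}(I)$. Together, these bounds prove the second guarantee.

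For the converse, choose $x\in(0,1)$ violating (12) with $t=K$. Let the root row give $(p,q)=(\psi(x),x)$ to a token $\mathsf a$, and $(z/M,\ z/(KM))$ to each of $M$ other tokens. One further token receives the remaining draft probability. Let $T$ consist of the first $M+1$ tokens, and let the prediction be $\hat I=I_{\mathsf a}$.

Apply the second guarantee on $I_{\mathsf a}$ and the first on the other test instances. By (11) and Lemma 4.2,
$$L\Big(c\,\psi(x)+\rho M\,\psi\big(z/(KM)\big)\Big)\le M+1+L\,\psi(x+z/K).$$
Since $M\psi(z/(KM))\to z$, this fails when we choose first $M$ and then $L$ large enough. ∎

## E Proof of the Target-Call Bound

*Proof of Lemma 5.3.* Let $V(v)$ be the expected number of rounds that BV needs to reach length at least $\ell$ from the node $v$. Thus $V(v)=0$ for $|v|\ge\ell$. Put $\Delta(v)=V(v)-\sum_yp(y\mid v)V(vy)$.

Consider a valid round that starts at $v$ and has acceptance probabilities $m^v$. Multiplying (1) by $V$ and summing gives
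$$V(v)-\mathbb E[V(\text{output})]=\sum_{u\succeq v}m^v(u)\Delta(u).\tag{13}$$
Let $b^v$ denote the acceptance probabilities of BV started at $v$. For $m^v=b^v$, both sides equal one if $|v|<\ell$ and zero otherwise.

We show that $\Delta\ge0$ by backward induction on depth. It vanishes at depths $\ell$ and beyond. For $u\succeq vy$, the formula for BV gives $b^v(u)\le q(y\mid v)\,b^{vy}(u)$. So for $|v|<\ell$, the induction hypothesis gives
$$1=\Delta(v)+\sum_y\sum_{u\succeq vy}b^v(u)\Delta(u)\le\Delta(v)+\sum_yq(y\mid v)=\Delta(v)+1.$$
Hence $\Delta(v)\ge0$.

If $m^v\ge b^v$ and $|v|<\ell$, then (13) now gives $1+\mathbb E[V(\text{output})]\le V(v)$. A second backward induction shows that the decoder needs at most $V(v)$ rounds in expectation from every $v$. ∎

## F Proof of the Algorithmic Results

*Proof of Lemma 6.2.* (a) Suppose $F$ is a certificate, and discard the nodes of $T$ with $q(v)=0$. Nonnegativity and the second condition in (5) give $\sum_{v\in T}q(v)F_{h_I(v)}(\lambda)\le F_\emptyset(\lambda)$. The other two conditions then give $m_I(T)\le\psi^*(\lambda)+\lambda q(T)$. At $\lambda=\psi'(q(T))$, the right side equals $\psi(q(T))$.

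Conversely, suppose $m$ is feasible. Let $F_h(\lambda)$ be the supremum of $(m_I(T)-\lambda q(T))/q(h)$ over instances with history $h$ and antichains of extensions of its last node. The empty and singleton antichains give nonnegativity and the first condition. Combining separate choices below the children, as in Step 3 of Appendix A, gives the second. Feasibility gives the third.

(b) The first condition holds because $m^{\rm GBV}(v)\le\int_{\mathcal J_v}Kx^{K-1}dx$. The second holds with equality, because the children's intervals partition the parent's. At the root, $F_\emptyset(\lambda)=\int_0^1(\psi'(x)-\lambda)_+dx=\psi^*(\lambda)$.

(c) We have $cm\le\eta p+\gamma m$. Since $b_t\le\min\{p,tq\}$ and $0\le\rho-\eta\le\lambda/t$, we also have $\rho b_t\le\eta p+\lambda q$. These give the first condition. The second holds for $p/q$ and for $F$, and hence for their nonnegative combination.

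For the third, the root value is at most $\eta+\gamma\psi(x)-\lambda x$ for some $x\in[0,1]$, where we take $x=0$ if $\gamma=0$. With $z=1-\psi(x)$, this equals $\eta z+c\psi(x)-\lambda x$. If $\eta=0$, it is at most $\psi^*(\lambda)$. Otherwise $\eta=\rho-\lambda/t$, and by (12) it equals
$$c\psi(x)+\rho z-\lambda(x+z/t)\le\psi(x+z/t)-\lambda(x+z/t)\le\psi^*(\lambda).\qquad∎$$

*Proof of Theorem 6.3.* **Discretization.** Since $|\psi''|\le K^2$, the error bound for linear interpolation gives
$$\psi(x)-\psi_n(x)\le\frac{K^2}{2n}\min\{x,1-x\}.$$
For $K\ge2$, we have $\psi(x)-x\ge x(1-x)\ge\frac12\min\{x,1-x\}$. Therefore
$$\psi_n(x)\ge(1-\epsilon)\psi(x)+\epsilon x.\tag{14}$$

**The curves.** Because $b_1\le q$, we have $\tilde F_h(\lambda)\ge\tilde m(h)/q(h)-\lambda$ for $h\ne\emptyset$. The family $\tilde F$ is nonnegative and inherits the second condition in (5). At the root,
$$\tilde F_\emptyset(\lambda)\le\max_x\big((1-\epsilon)\psi(x)+\epsilon x-\lambda x\big)\le\max_x\big(\psi_n(x)-\lambda x\big).$$
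The first inequality follows from (5) directly when $\lambda\ge\epsilon$, and by taking $x=1$ when $\lambda<\epsilon$. The second is (14).

In particular $\tilde F_\emptyset(\lambda_1)=0$, so $\tilde F_h(\lambda_1)=0$ whenever $q(h)>0$. Each $\Lambda_h$ is thus a curve, and $\Lambda_h(1)\ge\tilde m(h)/q(h)$.

For each $\lambda\in G$,
$$\sum_yq_\theta(y)\Lambda_{h\theta y}(x_y)\le\tilde F_h(\lambda)+\lambda\sum_yq_\theta(y)x_y.$$
Minimizing over $\lambda\in G$ bounds the left side by $\Lambda_h\big(\sum_yq_\theta(y)x_y\big)$. At the root, this uses the fact that $G$ contains every slope of $\psi_n$.

This is (7) for a single child drawn from $q_\theta$. Apply Lemma A.1 and sum (8) over $y$. The conditional law of the outgoing bid given the incoming bid is then a kernel of the kind required in line 1.

**Correctness.** Consider one draft path $X$. By backward induction, $Z_i$ has law $\mu_{h_I(v)}$ given $X_{1:i}=v$. So the $K$ values of $Z_0$ are independent and uniform on $\{\lambda_1,\dots,\lambda_n\}$.

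Their maximum equals $\lambda_j$ with probability $\psi(j/n)-\psi((j-1)/n)=\lambda_j/n$. By symmetry, a path with $Z_0=\lambda_j$ is selected with probability $\lambda_j/K$, whatever its tokens. The selected path therefore passes through $v$ with probability
$$q(v)\,\mathbb E[Z_0\mid X_{1:i}=v]=s(v).$$
The kernels do not decrease means, so $s(v)\ge q(v)\Lambda_{h_I(v)}(1)\ge\tilde m(v)$. Lemma A.2 gives validity and the acceptance probabilities. Every step uses only rows at drafted nodes.

**Cost.** At each of at most $KL$ nodes, we form at most $|\mathcal V|$ lower envelopes of $n+1$ lines. The slopes are already sorted, so each envelope takes $O(n)$ operations. Each kernel solves a linear feasibility problem in $(n+1)^2$ variables. A basic solution has $O(n)$ nonzero entries, since there are $O(n)$ constraints besides nonnegativity. For line 4, we propagate the function $z\mapsto\mathbb E[Z_0\mid Z_i=z,\,X_{1:i}]$ down the selected path, which takes $O(Ln)$ operations. The scan takes $O(L|\mathcal V|)$. ∎

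*Proof of Corollary 6.4.* For $m=\max\{c_Km^{\rm GBV},b_1\}$, the budget $\tilde m=(1-\epsilon)m+\epsilon b_1$ is at least $b_1$ and at least $(1-\epsilon)c_Km^{\rm GBV}$. One sort per drafted node gives the intervals $\mathcal J_{vy}$ of all its children. The budget and the certificate of Lemma 6.2 then take $O(1)$ operations per evaluation. Apply Theorem 6.3. ∎
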